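# Clones or Decoys: An Impossibility Theorem for Weights in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighting function distributes importance over a finite set of points in a metric space, such as the tasks of a benchmark. An adversary who can add points has two ways to promote a favorite. It can surround the favorite with approximate *clones*, or add *decoys* that shift weight onto it. We prove that in high dimension no weighting function resists both. In $\mathbb R^n$, one of the two attacks multiplies a weight by a factor exponential in $n$. A normed space admits a function that resists both exactly when it is finite-dimensional. Neither statement assumes symmetry or continuity.

We then determine how much protection against clones remains when decoys are ruled out. Against clones of relative radius $\delta$, the best weight that can be guaranteed to an honest point in $\mathbb R^n$ is $(1-\delta^2)^{n/2}$, up to factors polynomial in $n$. In any finite-dimensional normed space, it is governed by the number of facets needed to approximate the unit ball. In general metric spaces, $N$ clones reduce it to $N^{-1+o(1)}$, which the uniform weighting already achieves.

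## 1 Introduction

A waiter has been told to sell the apple pie. His guest, torn between pie and sorbet, is about to toss a coin. "We also have apple pie with a mint leaf," says the waiter, "and apple pie on a blue plate." The guest sees through this and keeps the odds at one half. So the waiter mentions a cheese board, and hopes that the comparison makes the pie look better. Can the guest adopt a rule that defeats both tricks?

The same question arises in benchmark aggregation. Berriaud and Wattenhofer [2] proposed to place tasks in a metric space and weigh them so that similar tasks share their weight. Their *local voting* rule in $\mathbb R^n$ is immune to the waiter's second trick. It is *monotone*: adding a task never raises the weight of an existing one. Its tolerance for clones, however, shrinks as $n$ grows, and they asked what can be done beyond Euclidean spaces. A later construction [3] resists any number of clones in every metric space, but comes without monotonicity.

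We show that this loss is forced. Every weighting function faces a trade-off between the two attacks, and dimension controls that trade-off.

**Contribution & Outline.** Section 3 states the axioms. Section 4 proves that a monotone or approximately monotone function in high dimension can be overrun by clones (Theorem 1). This gives the impossibility results (Corollaries 1 and 2). It also identifies the optimal protection in Euclidean spaces (Theorem 2) and in all finite-dimensional normed spaces (Theorem 3). Section 5 determines how many clones an attack needs, in Hilbert space (Theorem 4) and in general metric spaces (Theorem 5). Section 6 shows that three basic properties of local voting force the uniform weighting in general metric spaces (Theorem 6). Full proofs are in the appendices.

## 2 Related Work

Independence of clones originates in voting theory [16], and approximate clones have recently been studied there [7]. Procaccia, Schiffer and Zhang [13] weigh approximate clones by Voronoi volumes, which is another monotone rule. We work in the framework of [2].

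The closest result is due to Berriaud, Wangsutthitham and Wattenhofer [3, Theorem 6.2]. They show that a symmetric weighting of *graphs* with an exact locality property cannot be monotone. This concerns the building blocks of their construction. It leaves open whether some other weighting of metric spaces is both clone-robust and monotone. We rule this out, even for approximate monotonicity and without symmetry.

In stochastic choice, monotonicity is called *regularity* [5], and its failure is the decoy effect [10]. The problem of duplicates goes back to Debreu [6]. Gul and Pesendorfer [9] show that regularity, together with linearity, extremeness and continuity, characterizes the maximization of a random linear function. Theorems 2–4 show that regularity alone leaves little room to improve on such rules against clones.

Bounding a share by its value in a random symmetric subinstance is the method that Immorlica, Mahdian and Mirrokni [11] use for cross-monotonic cost sharing. We chain such bounds along a moving window whose direction is hidden from the weighting function. The windows are built by Blackwell's approachability argument [4]. Theorem 6 is related to the theorem of Angel, Kechris and Lyons [1] that consistent random orderings of finite metric spaces are uniform. Our functions need not come from orderings.

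## 3 Weighting Functions and Desirable Axioms

Let $(E,d)$ be a metric space, and let $\bar B_r(x)$ denote a closed ball.

**Definition 1 (Weighting function [2]).** A weighting function $f$ assigns to each nonempty finite $S\subseteq E$ a probability distribution $f(S)$ on $S$. We write $f(S)(A)$ for the total weight of $A\cap S$.

The first axiom excludes decoys.

**Axiom 1 (Monotonicity).** For all $y\in S\subseteq T$, we have $f(T)(y)\le f(S)(y)$.

More generally, $f$ is *$\Lambda$-monotone* if $f(T)(y)\le\Lambda f(S)(y)$ always holds. The second axiom excludes floods of clones.

**Axiom 2 (Flood-Proofness).** There is $\alpha>0$ with the following property. For every $s$ and $\varepsilon>0$, there is $\delta>0$ such that
$$|f(S\cup Z)(z)-f(S)(z)|\le\varepsilon$$
whenever $|S|=s$, the points $x,z\in S$ satisfy $d(x,z)\ge\alpha$, and $Z\subseteq\bar B_\delta(x)$ is finite.

This is a weak form of the Lipschitz locality of [3], so it can be satisfied in every metric space. Axiom 1 can too, by the uniform weighting. The third axiom, from [2], is assumed only where we say so.

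**Axiom 3 (Topological Invariance).** For every isometry $\sigma:S\to S'$ between finite sets and every $y\in S$, we have $f(S')(\sigma(y))=f(S)(y)$.

To quantify protection, we ask how much weight one honest point keeps when a single rival is cloned.

**Definition 2 (Guarantee).** For $0<\delta<1$, let $G_f(\delta,N)$ be the infimum of $f(\{x,z\}\cup Z)(z)$ over all $x,z$ with $d(x,z)=1$ and all $Z\subseteq\bar B_\delta(x)$ with $|Z|\le N$. Let $G_f(\delta)=\inf_N G_f(\delta,N)$. The suprema of these quantities over all monotone $f$ on $E$ are denoted $G_E(\delta,N)$ and $G_E(\delta)$.

**Example (Two Monotone Rules).** Local voting [2] with radius $r$ in $\mathbb R^n$ is
$$g_r(S)(y)=\frac1{\operatorname{vol}\bigcup_{x\in S}\bar B_r(x)}\int_{\bar B_r(y)}\frac{dw}{|S\cap\bar B_r(w)|}.$$
Adding a point can only decrease the integral and increase the denominator, so $g_r$ is monotone.

The *external angle rule* gives $y$ the probability that it maximizes $\langle g,\cdot\rangle$ on $S$, where $g$ is a standard Gaussian vector. It is monotone as well. It is also defined on $\ell_2$, since only the span of $S$ matters.

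**Back to the Motivating Example.** Suppose that a model solves task $x$ and its near-copies, and nothing else. After the set $Z\ni x$ is submitted, its benchmark score is $f(S\cup Z)(Z)$. The next section shows that monotone weights in high dimension let this score approach one.

## 4 Sliding Window Approach

Call a sequence $A_0,\dots,A_J$ of nonempty finite sets a *sweep*, and call its members *windows*. The *leak* of the sweep is
$$\sum_{j<J}f(A_j)(A_j\setminus A_{j+1}).$$
It adds up the weight that each window assigns to the points about to leave.

**Lemma 1.** *Let $f$ be $\Lambda$-monotone, and let $S,Z$ be nonempty finite sets. Suppose that every $z\in S\setminus Z$ has a sweep whose first window contains $z$ and whose last window is contained in $Z$. If the leaks of these sweeps sum to $\lambda$, then*
$$f(S\cup Z)(Z)\ge 1/\Lambda-\lambda .$$

*Proof.* Let $T$ be the union of $Z$ and all the windows. Every point of $T\setminus Z$ lies in $A_j\setminus A_{j+1}$ for some sweep and some $j$. Comparing $T$ with each $A_j$ gives $f(T)(T\setminus Z)\le\Lambda\lambda$. Comparing $T$ with $S\cup Z$ then gives
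$$\Lambda f(S\cup Z)(Z)\ge f(T)(Z)\ge1-\Lambda\lambda.\qquad\square$$

The windows occur only in the analysis. The attacker submits nothing but $Z$.

To find a sweep with a small leak, move a ball from $z$ to $x$ at unit speed while its radius grows at speed $\delta$. Up to a small error, a point can leave the ball only through a trailing cap, which covers about a fraction $(1-\delta^2)^{n/2}$ of the boundary. The function $f$ sees one window at a time and cannot tell in which direction it is moving. On average over the direction, it therefore puts very little weight on that cap.

For $n\ge2$ and $0<\delta<1$, set
$$\varepsilon_n(\delta)=7n^2\delta^{-2}(1-\delta^2)^{(n-5)/2}.$$

**Theorem 1.** *Let $f$ be a $\Lambda$-monotone weighting function on Euclidean $\mathbb R^n$, and let $S$ be a finite set. There is a congruent copy $S'$ of $S$ such that every $x\in S'$ has a finite set $Z$ with $x\in Z\subseteq\bar B_{\delta\operatorname{diam}S}(x)$ and*
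$$f(S'\cup Z)(Z)\ge 1/\Lambda-|S|^2\varepsilon_n(\delta).$$
*If $f$ satisfies Axiom 3, one can take $S'=S$.*

Since $\Lambda$ is arbitrary, we obtain a statement with no assumption on $f$.

**Corollary 1 (Clones or Decoys).** *Let $f$ be any weighting function on Euclidean $\mathbb R^n$. Let $0<\delta<1/4$ and $1\le K<(18\varepsilon_n(\delta))^{-1/5}$. At least one of the following holds.*

1. *There are $y\in S\subseteq T$ with $f(T)(y)>Kf(S)(y)$.*
2. *There are a set $S$ with pairwise distances in $[1/4,1]$, a point $x\in S$, and a finite set $Z$ with $x\in Z\subseteq\bar B_\delta(x)$, such that $f(S\cup Z)(Z)>Kf(S)(x)$.*

For fixed $\delta$, this allows $K=e^{\delta^2n/10-O(\log n)}$.

**Corollary 2 (Impossibility).** *Every finite-dimensional normed space admits a monotone flood-proof weighting function. On an infinite-dimensional normed space, no flood-proof weighting function is $\Lambda$-monotone for any finite $\Lambda$.*

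In particular, every construction that is clone-robust on all metric spaces in the sense of [3] allows unbounded gains from decoys.

The exponential rate in Theorem 1 is exact, and local voting with a large radius attains it.

**Theorem 2.** *For $n\ge2$ and $0<\delta<1$,*
$$\frac1{2n}(1-\delta^2)^{(n-1)/2}\le G_{\mathbb R^n}(\delta)\le\varepsilon_n(\delta).$$
*The external angle rule meets the lower bound. Local voting with $r=n$ has guarantee at least $\frac{1-\delta}{15n^3}(1-\delta^2)^{(n-1)/2}$.*

The argument extends to every norm. For a finite-dimensional normed space $X$, let $F_X(\delta)$ be the least number of linear functionals of norm at most one such that every unit vector $u$ has $\varphi(u)>\delta$ for one of them. This is the least number of facets of a polytope that contains the ball of radius $\delta$ and lies in the open unit ball. Up to a factor of two, it is also the least $m$ such that $X$ embeds linearly in $\ell_\infty^m$ with distortion below $1/\delta$.

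**Theorem 3.** *Let $X$ be an $n$-dimensional normed space, and let $\delta,\eta>0$ satisfy $\delta+2\eta<1$. Then*
$$G_X(\delta)\ge\frac1{F_X(\delta)}\qquad\text{and}\qquad G_X(\delta+2\eta)\le\frac{10\,n^2\eta^{-2}\ln(3/\eta)}{F_X(\delta)}.$$

For the lower bound, each facet acts as a voter. For the upper bound, a greedy covering argument finds a set of directions of which no cap contains many, and we hide the motion of the window among them. The proofs for this section are in Appendices A and B.

## 5 The Cost of an Attack

So far the attacker could submit any number of clones. We now limit it to $N$. In Hilbert space, the external angle rule again has the optimal exponent.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all integers $k,N\ge2$,*
$$\frac{c}{\sqrt{\ln N}}\,N^{-1/(k-1)}\le G_{\ell_2}\big(1/\sqrt k,N\big)\le\frac{ek}2\,N^{-1/(k-1)}.$$

Thus the guarantee decays like $N^{-\delta^2/(1-\delta^2)}$ when $\delta^{-2}$ is an integer. For small $\delta$ this is slow, so monotone weights in Hilbert space still protect against an attacker with limited resources.

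General metric spaces offer almost no such protection. Call $E$ *universal* if it contains an isometric copy of every finite metric space, as $\ell_\infty$ does.

**Theorem 5.** *If $E$ is universal, then for all integers $k\ge2$ and $N\ge3$,*
$$\frac1{N+2}\le G_E(1/k,N)\le\frac{2\lceil\log_2N\rceil^{2k-2}}N.$$

The lower bound is attained by the uniform weighting. So for every fixed clone radius, however small, using the metric gains at most a polylogarithmic factor over ignoring it.

The proof repeats two steps. We first add twins of the honest point that are slightly closer to a small part of the clones, and that have little weight by induction. We then delete that part, which makes the twins indistinguishable from the honest point. Appendix C gives the details.

## 6 Discussion

**Extension beyond Euclidean Spaces.** Besides Axioms 1 and 3, local voting has the following property with $\alpha=2r$.

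**Axiom 4 ($\alpha$-Independence).** If $x,y\in S$ and $w$ is at distance at least $\alpha$ from both, then
$$f(S\cup\{w\})(x)\,f(S)(y)=f(S\cup\{w\})(y)\,f(S)(x).$$

An extension of local voting to all metric spaces that keeps these three properties cannot discount even one clone.

**Theorem 6.** *On a universal metric space, the uniform weighting is the only weighting function that satisfies Axioms 1, 3 and 4.*

**Remaining Gaps.** Theorems 2 and 3 are sharp only up to polynomial factors, and Theorem 3 also loses $2\eta$ in the radius. These factors matter for very close clones. By Theorem 2 and the external angle rule, the largest radius at which a monotone function on $\mathbb R^n$ can guarantee weight $1/4$ lies between $\Omega(1/\sqrt n)$ and $O(\sqrt{\log n/n})$. We do not know which order is correct. The exact exponent in Theorem 4 also remains open when $\delta^{-2}$ is not an integer.

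## A Preliminaries & Notations

**Cited results.** We use four classical theorems.

- Every $n$-dimensional normed space has a Euclidean norm $|\cdot|$ with $\|\cdot\|\le|\cdot|\le\sqrt n\,\|\cdot\|$ [12].
- Every infinite-dimensional normed space has subspaces of every finite dimension that carry a Euclidean norm with $\|\cdot\|\le|\cdot|\le2\|\cdot\|$ [8].
- Empirical measures of independent, identically distributed samples in $\mathbb R^n$ converge almost surely, uniformly over half-spaces [17].
- Every finite metric space $M$ is contained in a finite metric space $M'$ such that each isometry between subsets of $M$ extends to an isometry of $M'$ [15].

**Spherical caps.** Let $\sigma_n(t)$ be the probability that a uniform unit vector in $\mathbb R^n$ has first coordinate above $t$. For $0\le t<1$,
$$\frac1{2n}(1-t^2)^{(n-1)/2}\le\sigma_n(t)\le\frac12(1-t^2)^{(n-1)/2}.\tag{1}$$
For the upper bound, the convex hull of the cap lies in the half-ball over the same base, and surface area is monotone on convex bodies [14]. For the lower bound, the cap has at least the area of its base, and the unit-ball volumes satisfy $\omega_n\le2\omega_{n-1}$.

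**Almost invariant translations.** Let $V$ be a finite set of vectors and let $\gamma>0$. Call a random vector $y$ *$(V,\gamma)$-invariant* if $y+v$ and $y$ are within total variation distance $\gamma$ for every $v\in V$. An example is $y=\sum_{v\in V}k_vv$, with the $k_v$ independent and uniform in $\{1,\dots,\lceil1/\gamma\rceil\}$.

All random arguments of $f$ below take finitely many values, so $f$ need not be measurable.

## B Proofs of the Main Results

The first lemma hides the direction of a sweep.

**Lemma 2.** *Let $(a,u)$ be a random pair of vectors with finitely many values. Let $W_0=\{0\},W_1,\dots,W_J$ be fixed nonempty finite sets such that*
$$\Pr[w+u\notin W_{j+1}]\le p_j\qquad\text{for all }j<J\text{ and }w\in W_j.$$
*Let $V$ be a finite set containing all values of $a-ju$ for $0\le j<J$. Let $y$ be finitely supported, $(V,\gamma)$-invariant and independent of $(a,u)$. Then for every weighting function, the sweep $A_j=y+a-ju+W_j$ has expected leak at most $\sum_jp_j+J\gamma$.*

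*Proof.* Define
$$h_j(c,v)=f(c+W_j)\big(c+\{w\in W_j:w+v\notin W_{j+1}\}\big)\in[0,1].$$
With $c=y+a-ju$, we have $A_j=c+W_j$ and $A_{j+1}=c-u+W_{j+1}$. So the $j$-th term of the leak is $h_j(y+a-ju,u)$.

Condition on $(a,u)$. By the invariance of $y$, the expectation of this term is at most $\mathbb E\,h_j(y,u)+\gamma$. For fixed $y$, the distribution $f(y+W_j)$ does not depend on $u$, and each of its points is counted with probability at most $p_j$. Hence $\mathbb E\,h_j(y,u)\le p_j$. $\square$

The second lemma builds slowly growing windows.

**Lemma 3.** *Let $X$ be a finite-dimensional normed space with a Euclidean norm satisfying $\|\cdot\|\le|\cdot|\le\kappa\|\cdot\|$. Let $0<\theta<1$. Let $u$ be a random unit vector with finitely many values such that $\Pr[\varphi(u)>\theta]\le p<1$ for every functional $\varphi$ of norm at most one. Then there are sets $W_j$ as in Lemma 2, with $p_j=p$ and*
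$$\|w\|\le\theta j+2\kappa\sqrt j\qquad\text{for all }w\in W_j.$$

*Proof.* Let $B$ be the unit ball of $X$. Let $W_j$ consist of those sums of $j$ values of $u$ whose Euclidean distance from $\theta jB$ is at most $2\kappa\sqrt j$. The norm bound is then immediate.

Fix $w\in W_j$, and let $q$ be its nearest point in $\theta jB$. Choose $b\in B$ to maximize $\langle w-q,b\rangle$. The maximum is the norm of the functional $\langle w-q,\cdot\rangle$. So with probability at least $1-p$,
$$\langle w-q,u-\theta b\rangle\le0.$$
In that event,
$$|w+u-(q+\theta b)|^2\le|w-q|^2+|u-\theta b|^2\le4\kappa^2(j+1).$$
Since $q+\theta b\in\theta(j+1)B$, we get $w+u\in W_{j+1}$. As $p<1$, every $W_j$ is nonempty. $\square$

To apply these lemmas, take $J=\lceil4\kappa^2/\eta^2\rceil$ and scale both $u$ and the $W_j$ by $\ell/J$. The resulting sweep starts at $\{z\}$, where $z=y+a$. It ends inside $\bar B_{(\theta+\eta)\ell}(x)$, where $x=z-\ell u$. Its expected leak is at most $J(p+\gamma)$.

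Now take $a=0$ and $\ell=1$, and let $Z$ be the last window together with $x$. Apply Lemma 1 to an outcome whose leak is at most the expectation, and let $\gamma\to0$. Under the hypotheses of Lemma 3, this gives
$$G_X(\theta+\eta)\le\lceil4\kappa^2/\eta^2\rceil\,p\qquad\text{whenever }\theta+\eta<1.\tag{2}$$

### Proof of Theorem 1

Put $\eta=\delta(1-\delta^2)/n$, $\theta=\delta-\eta$ and $J=\lceil4/\eta^2\rceil\le5/\eta^2$. We have $1-\theta^2\le(1-\delta^2)(1+2/n)$. By (1),
$$J\sigma_n(\theta)\le\frac{5e}{2\eta^2}(1-\delta^2)^{(n-1)/2}<\varepsilon_n(\delta).\tag{3}$$
Choose $0<\gamma<1/2$ with $J(\sigma_n(\theta)+2\gamma)\le\varepsilon_n(\delta)$.

Take a large sample of Haar-distributed rotations, fix it, and let $O$ be a uniform element of the sample. By [17], the sample can be chosen so that, for each ordered pair $x\ne z$ in $S$, the vector $O(z-x)/|z-x|$ satisfies the hypothesis of Lemma 3 with $\kappa=1$ and $p=\sigma_n(\theta)+\gamma$.

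For each such pair, build the sweep above with $a=Oz$ and $\ell=|z-x|$. Use one translation $y$ for all pairs, almost invariant under all the required shifts. The sweep for $(x,z)$ starts at $\{y+Oz\}$ and ends within distance $\delta|z-x|$ of $y+Ox$.

The expected sum of all leaks is at most $|S|^2\varepsilon_n(\delta)$. Fix an outcome that meets this bound, and put $S'=y+OS$. For a point of $S'$, let $Z$ consist of that point and the last windows of all sweeps directed towards it. Lemma 1 gives the claim. Under Axiom 3, the conclusion transfers from $S'$ to $S$. $\square$

### Proof of Corollary 1

Suppose that the first alternative fails, so that $f$ is $K$-monotone. Let $s=\lceil2K^2\rceil\le3K^2$. Since $\varepsilon_n(\delta)\ge(15/16)^{n/2}$, the bound on $K$ gives $s\le2^n$.

By volume, a maximal $1/4$-separated subset of a ball of radius $1/2$ has at least $2^n$ points. Let $S$ consist of $s$ of them. Apply Theorem 1, and choose $x\in S'$ with $f(S')(x)\le1/s$. Then
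$$f(S'\cup Z)(Z)\ge\frac1K-9K^4\varepsilon_n(\delta)>\frac1{2K}\ge Kf(S')(x).\qquad\square$$

### Proof of Corollary 2

In finite dimension, all norms are equivalent and both axioms are unaffected by passing to an equivalent norm. So it suffices to check that $g_1$ is flood-proof with $\alpha=3$. Adding clones within distance $\delta\le1$ of $x$ leaves the integral defining the weight of $z$ unchanged. It multiplies the denominator by a factor between $1$ and $(1+\delta)^n$. This proves the first claim.

Now let $X$ be infinite-dimensional, and suppose that $f$ is flood-proof and $\Lambda$-monotone. Fix $s>2\Lambda$ and $\varepsilon=1/(4\Lambda s)$. Let $\alpha$ and $\delta_0<\alpha$ be given by Axiom 2.

Use [8] to choose a subspace of large dimension $n$. In it, take a set $S$ of $s$ points at mutual Euclidean distance $2\alpha$. Apply Theorem 1 in this subspace with $\delta=\delta_0/(2\alpha)$, and choose $x\in S'$ of weight at most $1/s$.

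In the norm of $X$, the set $Z$ lies within $\delta_0$ of $x$, and all other points of $S'$ are at distance at least $\alpha$ from $x$. Axiom 2 therefore gives
$$f(S'\cup Z)(Z)\le1/s+s\varepsilon<3/(4\Lambda).$$
For large $n$, this contradicts the lower bound $1/\Lambda-s^2\varepsilon_n(\delta)$. $\square$

### Proof of Theorem 2

The upper bound follows from (2) and (3), using a finite approximation of the uniform measure on the sphere as in Theorem 1.

For the lower bounds, let $u=z-x$ be a unit vector. If $\langle g,u\rangle>\delta|g|$, then $z$ beats every point of $\bar B_\delta(x)$. So the external angle rule has guarantee at least $\sigma_n(\delta)$, and (1) applies.

For local voting, put $\eta=(1-\delta)/n$. Consider the points $z+t\omega$ with
$$|\omega|=1,\qquad\langle\omega,u\rangle>\delta+\eta,\qquad r-\eta<t<r.$$
Their distance from $x$ is at least $t+\langle\omega,u\rangle>r+\delta$. Hence $z$ is the only element within distance $r$ of them. The union of all the balls lies in $\bar B_{r+1}(x)$. For $r=n$, the weight of $z$ is therefore at least
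$$\sigma_n(\delta+\eta)\,\frac{r^n-(r-\eta)^n}{(r+1)^n}\ge\frac{\eta}{en}\,\sigma_n(\delta+\eta).$$
We have $1-(\delta+\eta)^2\ge(1-\delta^2)(1-1/n)$. So (1) gives $\sigma_n(\delta+\eta)\ge(1-\delta^2)^{(n-1)/2}/(2en)$. The claim follows because $2e^2<15$. $\square$

### Proof of Theorem 3

Write $F=F_X(\delta)$. It is finite by compactness, and $F\ge2$.

**Lower bound.** Choose one of the $F$ functionals uniformly, and divide the weight equally among its maximizers on $S$. This rule is monotone. If $\|z-x\|=1$, then some functional has $\varphi(z-x)>\delta$, and it prefers $z$ to every point of $\bar B_\delta(x)$. Hence $z$ has weight at least $1/F$.

**Upper bound.** Let $M=n\ln(3/\eta)$ and $p=M/(F-1)\le2M/F$. The claim is trivial if $p\ge1$, so assume $p<1$. The unit sphere has an $\eta$-net $\mathcal N$ with at most $e^M$ points.

We claim that there is a nonempty $U\subseteq\mathcal N$ such that no functional of norm at most one exceeds $\delta+\eta$ on more than a fraction $p$ of $U$. Otherwise, starting from $\mathcal N$, we could repeatedly choose a functional that exceeds $\delta+\eta$ on more than a fraction $p$ of the remaining points, and remove those points. After $F-1$ rounds, fewer than $e^M(1-p)^{F-1}\le1$ points would remain. Every unit vector would then have value above $\delta$ under one of at most $F-1$ functionals, contradicting the definition of $F$.

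Let $u$ be uniform on $U$, and apply (2) with $\theta=\delta+\eta$ and $\kappa=\sqrt n$. This gives
$$G_X(\delta+2\eta)\le\frac{5n}{\eta^2}\cdot\frac{2M}F.\qquad\square$$

## C Bounded Attacks and Universal Spaces

### Proof of Theorem 4

**Upper bound.** We may assume $N^{1/(k-1)}\ge e$, since otherwise the bound exceeds one. Put
$$m=1+\big\lfloor(k-1)N^{1/(k-1)}/e\big\rfloor\ge k.$$
Let $u$ be uniform among the first $m$ basis vectors. Let $W_j$ be the set of sums of $j$ distinct such vectors. For $w\in W_j$, we have $w+u\notin W_{j+1}$ with probability $j/m$.

By Lemma 2, some sweep $A_j=y-ju+W_j$, $0\le j\le k$, has leak at most $k(k-1)/(2m)+k\gamma$. Replace its last window by $A_k\cap A_{k-1}$. This does not change the leak, and the new window has size
$$\binom{m-1}{k-1}\le\Big(\frac{e(m-1)}{k-1}\Big)^{k-1}\le N.$$
It lies within distance $\sqrt k$ of $x=y-ku$, while $z=y$ is at distance $k$ from $x$. Carry out this construction with all vectors scaled by $1/k$. Lemma 1 and $\gamma\to0$ give
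$$G_{\ell_2}(1/\sqrt k,N)\le\frac{k(k-1)}{2m}\le\frac{ek}2N^{-1/(k-1)}.$$

**Lower bound.** Use the external angle rule. Let $\delta=1/\sqrt k$ and $u=z-x$. Write the clones as $x+a_iu+b_i$, with $b_i\perp u$ and $a_i^2+|b_i|^2\le\delta^2$. From $(a_i-\delta^2)^2\ge0$ we obtain
$$\frac{|b_i|}{1-a_i}\le\tau:=\frac\delta{\sqrt{1-\delta^2}}=\frac1{\sqrt{k-1}}.$$

Let $t=\sqrt{2\ln N}$. By a union bound, with probability at least $1/2$ we have $\langle g,b_i\rangle\le t|b_i|$ for all $i$. Independently of this, the event $\langle g,u\rangle>\tau t$ has probability at least $c'N^{-\tau^2}/(1+\tau t)$, for an absolute constant $c'>0$. When both events occur, $z$ is the unique maximizer. $\square$

### Proof of Theorem 5

We use one consequence of Axiom 1. When points are added, no old point gains weight, and the total loss equals the weight of the new points. Hence
$$f(S)(A)\le f(T)(A)+f(T)(T\setminus S)\qquad\text{for }A\subseteq S\subseteq T.\tag{4}$$

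**Invariant functions.** Assume first that $f$ satisfies Axiom 3, and measure distances in units of $1/k$. For an integer $D\ge1$, consider a space with $c$ *core* points and $t$ *outer* points. Distances are $1$ within each group and $D$ between the groups. Let $a_D(t,c)$ be the weight of each outer point. By symmetry,
$$a_1(1,c)=\frac1{c+1}\qquad\text{and}\qquad a_D(t,c)\le\frac1t.$$
We claim that, for $1\le h\le c$,
$$a_{D+1}(t,c)\le a_{D+1}(2t,c-h)+a_D(1,h).\tag{5}$$

Let $S$ be the space defining the left side, and let $H$ be a set of $h$ core points. Form $T$ by adding $t$ new outer points. Place them at distance $D$ from $H$, at distance $D+1$ from the rest of the core, and at distance $1$ from all other outer points. This is a metric, since distances between the groups are at least one and differ by at most one.

Compare $T$ with the subset formed by $H$ and one new point. Each new point then has weight at most $a_D(1,h)$ in $T$. Next compare $T$ with $T\setminus H$. Each old outer point then has weight at most $a_{D+1}(2t,c-h)$ in $T$. Applying (4) to the old outer points and dividing by $t$ proves (5).

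Let $r=\lceil\log_2N\rceil\ge2$. We may assume $N\ge r^{k-1}$, since otherwise the claimed bound exceeds one. For $c\ge r$, apply (5) $r$ times with $h=\lfloor c/r\rfloor$ to get
$$a_{D+1}(1,c)\le2^{-r}+r\,a_D(1,\lfloor c/r\rfloor).$$
Iterating from $a_k(1,N)$ down to $D=1$ gives
$$a_k(1,N)\le\frac{1+r+\dots+r^{k-2}}N+\frac{r^{k-1}}{\lfloor N/r^{k-1}\rfloor+1}\le\frac{2r^{2k-2}}N.$$
Take $z$ to be the outer point, $x$ any core point, and $Z$ the core.

**Arbitrary monotone functions.** The argument used finitely many finite metric spaces. Place them far apart in one finite space $M$. Take $M'\supseteq M$ as in [15], and embed $M'$ in $E$. For $S\subseteq M'$, define
$$\bar f(S)(y)=\frac1{|\operatorname{Iso}(M')|}\sum_{\sigma\in\operatorname{Iso}(M')}f(\sigma S)(\sigma y).$$
This function is monotone and invariant under all isometries between subsets of $M$. So the bound holds for $\bar f$. Since $\bar f$ is an average, the bound holds for $f$ on at least one isometric copy of the configuration. $\square$

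### Proof of Theorem 6

The uniform weighting satisfies the three axioms. Conversely, let $f$ satisfy them. By universality and Axiom 3, we may regard $f$ as defined on abstract finite metric spaces.

Fix $D\ge\alpha$. For a finite space $A$ of diameter at most $D$, let $A_t$ be obtained by adding $t$ points, each at distance $D$ from all other points. Every $x\in A$ forms an equilateral set with the added points, so
$$f(A_t)(x)\le\frac1{t+1}.\tag{6}$$
Call $(A,x)$ *undiscounted* if $t\,f(A_t)(x)\to1$ as $t\to\infty$. Every point of an equilateral space of side $D$ is undiscounted.

Let $|A|\ge2$ and $x\in A$, and put $H=A\setminus\{x\}$ and $\rho=\min\{D,2d(x,H)\}$. We claim that $(A,x)$ is undiscounted provided that all points of all equilateral spaces of side $\rho$ are.

Let $C$ consist of $m$ copies of $x$, including $x$ itself, at mutual distance $\rho$. Give each copy the same distances to $H$ as $x$. By the choice of $\rho$, the space $C\cup H$ is metric and has diameter at most $D$.

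By (4) and (6), adding $H$ to $C_t$ reduces the total weight of $C$ by at most $|H|/t$. By symmetry, the copies share this loss equally. Deleting all copies other than $x$ cannot reduce the weight of $x$. Therefore
$$t\,f(A_t)(x)\ge t\,f(C_t)(x)-|H|/m.$$
Let $t\to\infty$ and then $m\to\infty$. Together with (6), this proves the claim.

Apply the claim first to equilateral spaces. It passes from side $\min\{D,2s\}$ to side $s$, so by induction it covers every side in $(0,D]$. Applying it once more shows that every pair $(A,x)$ is undiscounted.

By monotonicity, all the weights $f(A_t)(x)$ with $x\in A$ are then positive. Axiom 4 gives, for $x,y\in A$,
$$\frac{f(A)(x)}{f(A)(y)}=\frac{f(A_t)(x)}{f(A_t)(y)}\xrightarrow[t\to\infty]{}1.$$
Thus $f(A)$ is uniform. Since $D\ge\alpha$ was arbitrary, this holds for every finite $A$. $\square$
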